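\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,times,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{ExampleDef}{Example}[section]
\newenvironment{example}{\begin{ExampleDef}\rm}{\hfill$\Box$\end{ExampleDef}}

\newcommand{\bx}{{\bf x}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bI}{{\bf I}}
\newcommand{\be}{{\bf e}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bg}{{\bf g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{center}
{\Large \bf Error-Free MinMax Learning with Minimal Neuron Creation \par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\vspace{2em}
\end{center}

\begin{abstract}
MinMax networks learn piece-wise linear functions by a gradient descent whose steps are constrained at the edges between linear regions. The convergence theorem of Lohmiller, Gassert and Slotine concerns stationary points of the cost. Errors can persist at such points even when the topology is correct, and a finite rule for creating neurons was left open.

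This paper gives such a rule. After the creation, the same learning law converges exponentially to zero error, from every initial network and for all measured outputs. For $M$ fixed inputs in $N$ dimensions the number of created basic neurons is as follows:
\begin{itemize}
\item For inputs sampled from a density in dimension $N\ge2$, and for arbitrary bounded inputs with a small jitter, it is $(1+o(1))M/(N+1)$ with high probability. This is one weight per measurement. The constant is optimal in every dimension $N\ge 2$, and it cannot be reached for $N=1$.
\item For arbitrary distinct inputs, with no assumption of general position, it is within a factor $2+2\ln(N+1)$ of what any MinMax network needs for almost all outputs.
\end{itemize}
The convergence rates are explicit, and time-varying outputs are tracked.
\end{abstract}

\section{Introduction}

This paper addresses two difficulties that remain in the gradient learning of piece-wise linear functions: equilibria with persistent errors, and the choice of a small topology in which they can be avoided.

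A MinMax network \cite{LGS} is a sum of $J$ neurons
\begin{equation}
\hat y(\bx)=\sum_{j=1}^J \hat y_j(\bx),\qquad
\hat y_j=\max(\hat z_{j1},\dots,\hat z_{jK_j})\ \text{ or }\ \min(\hat z_{j1},\dots,\hat z_{jK_j}).
\label{eq:net}
\end{equation}
Its basic neurons $\hat z_{jk}=\bx^T\hat\bw_{jk}$ are linear in the augmented input $\bx=(1,x_1,\dots,x_N)^T$. We call $K=\sum_jK_j$ the size of the network, so there are $K(N+1)$ weights. For measurements $(\bx_m,y_m)$, $m=1,\dots,M$, the cost is
\begin{equation}
V=\frac12\sum_{m=1}^M\alpha_m^2\,(\hat y(\bx_m)-y_m)^2,\qquad \alpha_m>0. \label{eq:V}
\end{equation}
Throughout this paper the inputs $\bx_m$ are distinct and static, while the outputs $y_m$ may vary in time.

Lohmiller, Gassert and Slotine minimize $V$ by gradient steps in which Lagrange multipliers keep each measurement from crossing an edge. Their main result, Theorem 2 of \cite{LGS}, states exponential convergence to a point of zero gradient. They add that $V$ tends to $0$ for a right topology, and name finite neuron creation principles as the remaining problem. However, the existence of an error-free solution is not enough:

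\begin{example}\label{ex:stuck}
Measure $y=|x_1|$ with equal weights $\alpha$ at the ten points
\[
(-1,\pm1),\ (0,\pm1),\ (1,\pm1),\ (-1,\pm2),\ (1,\pm2).
\]
One $\max$ neuron with two basic neurons represents $y$ exactly. In the same topology consider
\[
\hat y=\max\left(\frac{1+x_2}{3},\frac{1-x_2}{3}\right).
\]
No input lies on the edge $x_2=0$. The errors are $-\frac13,\frac23,-\frac13$ in each row $x_2=\pm1$ and $0$ in the rows $x_2=\pm2$. On either side of the edge they are orthogonal to $1$, $x_1$ and $x_2$, so the gradient vanishes. The augmented inputs on either side span $\R^3$. Hence this is a strict local minimum, exponentially stable for small $\alpha$, with $V=\frac23\alpha^2>0$.
\end{example}

Other guarantees for such models lead to local minimizers \cite{CPS}. Under assumptions on the input distribution, they also give exponential convergence to a true model from a suitable initialization, see \cite{GPGR} for one $\max$ neuron and \cite{KL} for a difference of two.

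For arbitrary outputs the closest results concern networks with one hidden layer, whose units have $N+1$ input weights like a basic neuron. Extending Baum \cite{Baum}, Bubeck et al.\ \cite{BELM} interpolate inputs in general position with $4\lceil M/N\rceil$ ReLUs. For generic inputs about $2M/N$ smooth units suffice \cite{ZZ,MT}, and \cite{ZZ} also describes a constrained training problem whose stationary points are nearly optimal. Gradient descent is analysed on random data with $M/N$ units up to logarithmic factors in \cite{Dan}. Activation regions which contain error-free solutions are studied in \cite{KMTM}.

The constructions of \cite{BELM,ZZ,MT} cancel each unit against a copy of itself, which costs a factor $2$. In a MinMax network this loss can be avoided, because of the identity
\begin{equation}
\max_{k,l}\,(u_k+v_l)+\min_k\,(-u_k)+\min_l\,(-v_l)=0. \label{eq:grid}
\end{equation}
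Here $c^2$ basic neurons are cancelled by only $2c$ others. To use all their weights, the $c^2$ linear regions must hold $N+1$ inputs each. In low dimension this almost never happens for a given grid. We show that nearly all inputs can nevertheless be covered by such grids, if these are sought among many aspect ratios.

Section \ref{sec:cones} characterizes the constraints under which a discrete gradient law removes every error. Section \ref{sec:creation} constructs small groups of neurons with this property and proves lower bounds on their size. Section \ref{sec:learning} combines both into the main result, Theorem \ref{th:main}. The Summary lists what remains undecided.

\section{Discrete-time systems constrained to cones}\label{sec:cones}

The constraints of a MinMax network are homogeneous in the weights. This section uses that property to obtain a global convergence rate.

Let $\Gamma$ be a symmetric positive definite gain. We write $\|\bw\|^2=\bw^T\Gamma^{-1}\bw$ for the associated metric and $|\cdot|$ for the Euclidean norm. At time $i$ the state $\bw^i$ lies in a polyhedral cone $\cC^i=\{\bw:\bg_l^T\bw\le0 \text{ for all } l\}$ and has the error $\be^i=\bB^i\bw^i-\bb^i\in\R^M$. The constrained gradient step is
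\begin{equation}
\begin{gathered}
\bw^{i+1}=\bw^i-\Gamma\bB^{iT}\be^i+\Gamma\sum_l\bg_l\lambda_l,\\
\bw^{i+1}\in\cC^i,\qquad \lambda_l\le0,\qquad \lambda_l\,\bg_l^T\bw^{i+1}=0 .
\end{gathered}
\label{eq:step}
\end{equation}
For $\Gamma=\bI$ these conditions are the ones imposed on a step by Definitions 1 and 2 of \cite{LGS}. The cone and the matrix may switch between steps, provided that
\begin{equation}
\bB^i\Gamma\bB^{iT}\le\bI,\qquad \bB^{i+1}\bw^{i+1}=\bB^i\bw^{i+1}. \label{eq:ass}
\end{equation}
The first condition bounds the step size and is equivalent to $|\bB^i\bd|\le\|\bd\|$ for all $\bd$. The second says that switching does not change the output.

We drop the index $i$. The relations (\ref{eq:step}) are the optimality conditions of a strictly convex problem: $\Delta=\bw^{i+1}-\bw^i$ is the unique minimizer of
\[
Q(\bd)=|\be|^2+2\be^T\bB\bd+\|\bd\|^2\qquad\text{subject to }\ \bw+\bd\in\cC .
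\]
By (\ref{eq:ass}) we have $|\be+\bB\bd|^2\le Q(\bd)$. Since $t\Delta$ is feasible for $0\le t\le1$, the derivative of $Q(t\Delta)$ at $t=1$ is not positive. This gives $\be^T\bB\Delta\le-\|\Delta\|^2$ and therefore
\begin{equation}
|\be+\bB\Delta|^2\le Q(\Delta)\le|\be|^2-\|\Delta\|^2. \label{eq:descent}
\end{equation}
To turn this descent into a rate we need feasible directions towards every output.

\begin{definition}
The pair $(\bB,\cC)$ is complete with constant $\gamma>0$ if every $\bv\in\R^M$ equals $\bB\bd$ for some $\bd\in\cC$ with $\gamma\|\bd\|\le|\bv|$.
\end{definition}

For a complete pair choose such a $\bd$ for $\bv=-\be$. A convex cone is closed under addition, so $\bw+\gamma^2\bd\in\cC$ wherever $\bw$ lies in $\cC$. Hence
\begin{equation}
|\be+\bB\Delta|^2\le Q(\gamma^2\bd)\le(1-2\gamma^2+\gamma^2)|\be|^2=(1-\gamma^2)|\be|^2. \label{eq:rate}
\end{equation}
By (\ref{eq:ass}) the next error is $\be^{i+1}=\be+\bB\Delta-(\bb^{i+1}-\bb^i)$.

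Completeness can be checked at a single state. Let $\bB$ have rank $M$, and let $\bw^\circ$ be an interior point of $\cC$ with $\bB\bw^\circ={\bf 0}$. Scale $\bw^\circ$ so that the closed ball of radius $1$ around it, in the norm $\|\cdot\|$, lies in the interior of $\cC$. Let $\mu>0$ be the smallest eigenvalue of $\bB\Gamma\bB^T$. The vector $\bd_0=\Gamma\bB^T(\bB\Gamma\bB^T)^{-1}\bv$ satisfies
\[
\bB\bd_0=\bv,\qquad \|\bd_0\|^2\le|\bv|^2/\mu,\qquad \bd_0^T\Gamma^{-1}\bw^\circ=0 .
\]
Thus $\bd=\bd_0+\|\bd_0\|\bw^\circ$ lies in $\cC$, is mapped to $\bv$, and shows completeness with
\begin{equation}
\gamma^2=\frac{\mu}{1+\|\bw^\circ\|^2}. \label{eq:gamma}
\end{equation}

Conversely, let $\bB$ and $\cC$ be constant, let $\cC$ have an interior point ${\bf u}$, and suppose that the error tends to ${\bf 0}$ for every constant $\bb$. The polyhedral cone $\bB\cC$ is closed, so it equals $\R^M$. Then $\bB$ has rank $M$, and $\bB\bd=-\bB{\bf u}$ for some $\bd\in\cC$. The interior point ${\bf u}+\bd$ has zero output. We have proved:

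\begin{theorem}\label{th:cone}
Consider the dynamics (\ref{eq:step}) under the conditions (\ref{eq:ass}). If all pairs $(\bB^i,\cC^i)$ are complete with constant $\gamma$, then for every initial state
\[
|\be^{i+1}|\le\sqrt{1-\gamma^2}\;|\be^i|+|\bb^{i+1}-\bb^i|,\qquad \|\bw^{i+1}-\bw^i\|\le|\be^i| .
\]
A pair is complete, with the constant (\ref{eq:gamma}), if $\bB$ has rank $M$ and vanishes at an interior point of $\cC$. For a constant pair whose cone has interior points, this condition is also necessary for the error to tend to ${\bf 0}$ for every constant $\bb$.
\end{theorem}

Note that the tools of this section are classical. The best value of $1/\gamma$ is the norm of an inverse convex process in the sense of Robinson \cite{Rob}, and (\ref{eq:rate}) is a proximal Polyak--{\L}ojasiewicz argument as in \cite{KNS}. The main work is to realize the condition with few neurons.

\section{Finite neuron creation}\label{sec:creation}

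An activation of the network (\ref{eq:net}) selects one basic neuron for every neuron $j$ and every input $\bx_m$. The weight vectors $\bW$ for which all selected basic neurons attain their $\max$ or $\min$ form a polyhedral cone $\cC$. Its inequalities are the constraints of \cite{LGS}. On $\cC$ the weighted outputs $\alpha_m\hat y(\bx_m)$ are the entries of $\bB\bW$, where row $m$ of $\bB$ contains $\alpha_m\bx_m^T$ in the columns of each selected basic neuron and zeros elsewhere. Theorem \ref{th:cone} suggests which neurons to create.

\begin{definition}\label{def:seed}
A seed for the inputs $\bx_1,\dots,\bx_M$ is a MinMax network with weights $\bW^\circ$ such that
\begin{itemize}
\item it represents the zero function on $\R^N$,
\item at every input, each $\max$ or $\min$ is attained by only one basic neuron,
\item the matrix $\bB^\circ$ of the resulting activation has rank $M$.
\end{itemize}
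\end{definition}

The second property makes $\bW^\circ$ an interior point of the cone $\cC^\circ$ of this activation. Hence $(\bB^\circ,\cC^\circ)$ is complete. A seed does not depend on the outputs. We compare its size with
\begin{equation}
q=\frac{M}{N+1},\qquad \chi=\max_{S}\frac{|S|}{\rank S}\ \ge\ q, \label{eq:chi}
\end{equation}
where $S$ runs over the non-empty sets of augmented inputs. The inputs are in general position if any $N+1$ or fewer augmented inputs are linearly independent.

\paragraph{Arbitrary inputs.}
For every non-empty set $X$ of inputs there is a function $\ell(\bx)=\bx^T\bw$ which is positive on a basis of the span of $X$, chosen from $X$, and negative on the rest of $X$. For lattice polytopes this is shown by Laface, Massarenti and Rischter \cite{LMR}, and the same induction on the rank applies here.

For rank $1$ the set is one point and we take $\ell=1$. Otherwise choose a facet of the convex hull of $X$. It gives a linear function $h\ge0$ on $X$ whose zero set $X_0\subset X$ has rank one less. Let $\ell_0$ be the function for $X_0$. The vectors $\bx/h(\bx)$, $\bx\in X\setminus X_0$, are distinct, because distinct augmented inputs are not parallel. After a small perturbation of $\ell_0$ the ratios $\ell_0(\bx)/h(\bx)$ are therefore distinct. Choose $\tau$ below the largest ratio and above all others. Then $\ell=\ell_0-\tau h$ keeps its signs on $X_0$, is positive at exactly one further point, and is negative at the others, as required.

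Now let $X_1$ contain all inputs. Cut off a basis $G_t$ from $X_t$ with a function $\ell_t$, and set $X_{t+1}=X_t\setminus G_t$, until nothing is left after $T$ steps. Choose $\beta_T,\dots,\beta_1>0$ in this order, so large that $z_t=\beta_t\ell_t$ exceeds $z_{t+1},\dots,z_T$ on $G_t$. The functions $z_1,\dots,z_{t-1}$ are negative on $G_t$, so $z_t$ is the unique maximum there. Consequently
\begin{equation}
\max(z_1,\dots,z_T)+\min(-z_1,\dots,-z_T) \label{eq:pair}
\end{equation}
is a seed of size $2T$. Its rank is $M$ because the columns of the $\max$ neuron form a block diagonal matrix, and each block has independent rows. In general position $T=\lceil q\rceil$.

To bound $T$ in general, let $s_r$ be the number of inputs in those $G_t$ with $|G_t|\le r$. The sizes $|G_t|=\rank X_t$ do not increase with $t$. These inputs therefore form a set of rank at most $r$, and $s_r\le\chi r$. Summation by parts gives
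\[
T=\sum_{r=1}^{N+1}\frac{s_r-s_{r-1}}{r}
=\frac{s_{N+1}}{N+1}+\sum_{r=1}^{N}\frac{s_r}{r(r+1)}
\le\chi\sum_{r=1}^{N+1}\frac1r\le\chi\,(1+\ln(N+1)).
\]

\paragraph{Grids and windows.}
From here on let $N\ge2$ and let the inputs be in general position. For thresholds $a_1<\dots<a_p$ put
\[
u_k=\sum_{s=1}^k(x_1-a_s),\qquad k=0,\dots,p .
\]
Then $u_k$ is the unique maximum for $a_k<x_1<a_{k+1}$, where $a_0=-\infty$ and $a_{p+1}=\infty$. Define $v_0,\dots,v_p$ in the same way from thresholds for $x_2$. In the zero network (\ref{eq:grid}), each basic neuron $u_k+v_l$ is then active on one box of a rectangular grid in the $(x_1,x_2)$ plane.

Fix an integer $c\ge2$ and put
\[
n=\lceil(1-1/c)(N+1)\rceil\le N+1 .
\]

\begin{definition}
A window of a set $S$ of inputs is an axis-parallel rectangle in the $(x_1,x_2)$ plane, divided into $c\times c$ boxes by a grid whose lines avoid $S$. The rectangle contains exactly $c^2n$ points of $S$, and each box contains at most $N+1$ of them.
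\end{definition}

A window has $p=c+1$ thresholds in each direction, so its network (\ref{eq:grid}) has the size
\[
(c+2)^2+2(c+2)=(c+2)(c+4).
\]
We may shift the thresholds slightly so that the lines also avoid the inputs outside $S$.

Suppose that all but $E$ of the inputs are labelled regular, and that
\begin{equation}
\text{every set of at least $M/c$ regular inputs has a window.} \label{eq:windows}
\end{equation}
Let $S_1$ be the set of regular inputs. While $|S_t|\ge M/c$, choose a window of $S_t$, and remove the $c^2n$ points of $S_t$ in it to obtain $S_{t+1}$. This uses at most $M/(c^2n)$ windows. At most $M/c+E$ inputs are never removed, and we call them exceptional.

For the exceptional inputs we use the thin slabs of \cite{Baum,BELM}. Divide them into as few groups as possible with at most $N$ points each. By general position each group has a linear function $\ell$ which vanishes on the group and satisfies $|\ell|>1$ at all other inputs. In the zero network
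\begin{equation}
\max(0,\ell-1,-\ell-1)+\min(0,1-\ell,1+\ell) \label{eq:slab}
\end{equation}
of size $6$, the first basic neuron is active exactly on that group.

The sum of all window and slab networks is zero and has no ties at the inputs. To check its rank let $\bv^T\bB^\circ={\bf 0}$. For each basic neuron this means $\sum v_m\alpha_m\bx_m={\bf 0}$, summed over the inputs where it is active. The slabs give $v_m=0$ for all exceptional inputs. Assume that $v_m=0$ also for the inputs removed before step $t$. Apart from inputs of these two kinds, a box of window $t$ contains at most $N+1$ inputs, and they are linearly independent. So $v_m=0$ for the inputs removed at step $t$. By induction $\bv={\bf 0}$.

We have obtained a seed. Since $n\ge(1-1/c)(N+1)$ and $M/N\le\frac32q$, its size is
\begin{equation}
\begin{aligned}
K&\le\frac{(c+2)(c+4)}{c^2n}\,M+6\left\lceil\frac{M/c+E}{N}\right\rceil\\
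&\le\left(\frac{(c+2)(c+4)}{c(c-1)}+\frac9c\right)q+\frac{6E}{N}+6 .
\end{aligned}
\label{eq:count}
\end{equation}

\paragraph{Existence of windows.}
We now prove (\ref{eq:windows}) for random inputs. The idea of revealing one coordinate digit by digit comes from the work of Chen, Pach, Szegedy and Tardos on rectangle Delaunay graphs \cite{CPST}.

First consider $c$ groups of $cn$ points, and give each point an independent uniform digit from $\{0,\dots,c-1\}$. Let $\theta_N$ be the probability that some digit occurs more than $N+1$ times in some group. We always have $\theta_N<1$, since all $c^2$ counts may equal their mean $n$. For $N+1\ge2c$ we have $N+1-n\ge(N+1)/c-1\ge n/(2c)$, and Hoeffding's inequality gives $\theta_N\le c^2e^{-n/(2c^3)}$. This is at most $e^{-n/(4c^3)}$ for all but finitely many $N$. So there is a $\kappa>0$, depending only on $c$, with
\begin{equation}
\theta_N\le e^{-\kappa n}\qquad\text{for all }N. \label{eq:theta}
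\end{equation}

Next take $s\ge M/c$ independent uniform points in the unit square, and condition on their coordinates $x_1$. Assume $q\ge4c^6$, so that
\[
R=\frac{s}{2c^2n}\ge\frac{q}{2c^3}\ge\sqrt q .
\]
At level $h=0,1,\dots,\lfloor\log_cR\rfloor$, the first $h$ digits of $x_2$ in base $c$ distribute the points over $c^h\le R$ horizontal strips. In each strip order the points by $x_1$ and cut them into consecutive runs of $c^2n$ points, ignoring an incomplete last run. There are at least $s/(c^2n)-c^h\ge R$ runs. Cut each run into $c$ consecutive groups of $cn$ points, and reveal digit $h+1$ of all points.

Suppose that in some run no digit occurs more than $N+1$ times in any group. Then this run gives a window: its vertical lines enclose and separate the groups, and its horizontal lines are the boundaries of the $c$ substrips. Given the earlier digits, the runs fail independently, each with probability $\theta_N$. There are at least $\log_cR$ levels. By (\ref{eq:theta}) the probability that the $s$ points have no window is at most
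\begin{equation}
\exp(-\kappa nR\log_cR)\le q^{-4\delta s},\qquad \delta=\frac{\kappa}{16c^2\ln c}. \label{eq:nowindow}
\end{equation}
The number of levels is what makes this bound strong enough for a union over all subsets.

Finally let the inputs be independent, and let the coordinates $(x_1,x_2)$ of input $m$ have a density $f_m$. We call input $m$ regular if its realized coordinates satisfy
\begin{equation}
|x_1|<q^\delta/2,\qquad |x_2|<q^\delta/2,\qquad f_m(x_1,x_2)\le q^\delta . \label{eq:regular}
\end{equation}
On this set $f_m$ is at most $q^{3\delta}$ times the uniform density of the square of side $q^\delta$. Windows are preserved by scaling and translation. Hence, by (\ref{eq:nowindow}), the probability that $s\ge M/c$ given inputs are all regular and have no window is at most $q^{3\delta s}q^{-4\delta s}\le q^{-\delta M/c}$. There are at most $2^M$ sets of inputs. Once $q^{\delta/c}\ge4$, property (\ref{eq:windows}) therefore fails with probability at most $2^{-M}$.

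Given $\varepsilon>0$, we choose $c$ so that the bracket in the second line of (\ref{eq:count}) is at most $1+\varepsilon/2$. For $q\ge12/\varepsilon$ this gives $K\le(1+\varepsilon)q+6E/N$.

\paragraph{Lower bounds.}
Let $K<\chi$, and choose $S$ with $|S|>K\rank S$. The outputs on $S$ depend on each basic neuron only through its restriction to the span of $S$. For a fixed topology of size $K$ and a fixed activation they thus lie in a subspace of dimension at most $K\rank S<|S|$. There are finitely many such topologies and activations. So the attainable output vectors lie in a finite union of proper subspaces of $\R^M$, which is closed and has measure zero.

For $N=1$ order the inputs and let $y_m=(-1)^m$. A function which fits these values is not concave between the two neighbours of a valley. The sum of the $\max$ neurons must therefore have a kink in that open interval, and these intervals are disjoint for different valleys. In the same way each peak needs its own kink of a $\min$ neuron. There are $M-2$ interior valleys and peaks, and neuron $j$ has at most $K_j-1$ kinks. Hence $K\ge M-1$.

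The four steps together prove:

\begin{theorem}\label{th:seed}
Consider $M$ distinct inputs in $\R^N$, with $q$ and $\chi$ as in (\ref{eq:chi}).
\begin{itemize}
\item[(a)] There is a seed of size $K\le2\chi\,(1+\ln(N+1))$. In general position there is one of size $2\lceil q\rceil$.
\item[(b)] For every $\varepsilon>0$ there are $\delta>0$ and $q_0$, depending only on $\varepsilon$, with the following property. Let $N\ge2$ and $q\ge q_0$. Let the inputs be independent and almost surely in general position, and let their coordinates $(x_1,x_2)$ have densities $f_m$. Then with probability at least $1-2^{-M}$ there is a seed of size
\[
K\le(1+\varepsilon)\frac{M}{N+1}+\frac{6E}{N},
\]
where $E$ is the number of inputs which violate (\ref{eq:regular}).
\item[(c)] For almost every output vector, $V$ is bounded away from $0$ over all MinMax networks of size $K<\chi$, and in particular over those of size $K<M/(N+1)$. For $N=1$ every set of inputs has outputs which require $K\ge M-1$.
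\end{itemize}
\end{theorem}

Note that the term with $E$ is negligible in the following two situations.
\begin{itemize}
\item \emph{Sampled inputs.} Let all $f_m$ equal one fixed density, with no condition on its size or tails. The probability of violating (\ref{eq:regular}) tends to $0$ as $q\to\infty$, so $E/M\to0$ in probability. Hence $K=(1+o(1))M/(N+1)$ with probability tending to $1$, whether $N\ge2$ is fixed or growing.
\item \emph{Jittered inputs.} Take any $M$ points of $[0,1]^N$. Add to each coordinate independent noise, uniform on a centred interval of length between $q^{-\delta/2}$ and $1$. Then $E=0$ for $q\ge q_0$.
\end{itemize}
Also note that $\lceil\chi\rceil$ is the least number of independent sets into which the inputs can be divided \cite{Edm}. Part (a) realizes such a division by the linear regions of a neuron, at a logarithmic loss. Partitions by linear regions are used to bound Jacobian ranks in Draisma's work on secant varieties \cite{Dra}.

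\section{Discrete exponential learning with zero error}\label{sec:learning}

Take any MinMax network with any weights, for instance the one of Example \ref{ex:stuck}, and add the neurons of a seed. We call the two parts old and new. Both learn with the law (\ref{eq:step}), where $\bw$ collects all weights, $b_m^i=\alpha_my_m^i$ and $V^i=\frac12|\be^i|^2$. The gain $\Gamma$ has one diagonal block for the old weights and one block $\Gamma^\circ$ for the new weights. The choice $\Gamma=\bI$ is the learning law of Theorem 2 in \cite{LGS}.

The second condition in (\ref{eq:ass}) holds automatically, since all activations which are valid for given weights give the same outputs. For $\Gamma=\bI$ the first condition holds for all activations if
\begin{equation}
J\sum_{m=1}^M\alpha_m^2|\bx_m|^2\le1, \label{eq:trace}
\end{equation}
where $J$ counts old and new neurons, because the left side is the trace of $\bB\bB^T$. A common scaling of the $\alpha_m$ achieves this. As in Section \ref{sec:cones}, scale $\bW^\circ$ so that the closed unit ball around it lies in the interior of $\cC^\circ$, and put
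\begin{equation}
\mu=\lambda_{\min}(\bB^\circ\Gamma^\circ\bB^{\circ T})>0,\qquad \gamma^2=\frac{\mu}{1+\|\bW^\circ\|^2}. \label{eq:mugamma}
\end{equation}
The new neurons can be introduced in three ways, none of which changes the represented function at the moment of creation.

First, let the new weights start at zero, or anywhere else in $\cC^\circ$, and let the new neurons keep the activation of the seed whenever there is a tie. The constraints keep their weights in $\cC^\circ$, so this activation stays valid. The cone of the whole network is the product of $\cC^\circ$ and a cone for the old neurons, which may switch. It always contains the directions $({\bf 0},\bd)$ with $\bd\in\cC^\circ$. So every pair $(\bB^i,\cC^i)$ is complete with the constant $\gamma$, and Theorem \ref{th:cone} applies.

Second, let the outputs be static, and let the new weights start at $\Lambda\bW^\circ$ with $\Lambda>2|\be^0|/\mu$. The ball of radius $\Lambda$ around this point lies in the interior of $\cC^\circ$. Within it, the unconstrained step $\Delta^\circ=-\Gamma^\circ\bB^{\circ T}\be$ of the new weights satisfies
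\[
\mu|\be|^2\le\|\Delta^\circ\|^2\le|\be|^2 .
\]
Assume that the new weights have moved without constraint before time $i$, and that $|\be^s|\le(1-\mu)^{s/2}|\be^0|$ for $s\le i$. Their steps so far and their unconstrained step at time $i$ have a total length of at most
\[
\frac{|\be^0|}{1-\sqrt{1-\mu}}\le\frac{2|\be^0|}{\mu}<\Lambda .
\]
So this step also ends inside the ball. The minimization of $Q$ separates into old and new weights, hence it is the step actually taken. Then (\ref{eq:descent}) gives $|\be^{i+1}|^2\le(1-\mu)|\be^i|^2$, which closes the induction.

Third, the basic neurons can be created one at a time by duplication, as proposed in \cite{LGS}. Let the outputs be static, let $\Gamma=\bI$ and assume (\ref{eq:trace}). Start each neuron of the seed with only its first basic neuron, with zero weights and active at all inputs. The new neurons keep their activation except under the following rule:
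\begin{quote}
If a step ends with $V^{i+1}>(1-\gamma^2)V^i$, create one missing basic neuron of the seed as a copy of the current first basic neuron of its neuron. Hand over to the copy the inputs which the seed assigns to it.
\end{quote}
The copy equals its original, so the activation stays valid and $V$ is unchanged. By (\ref{eq:descent}) no step increases $V$. Once no basic neuron is missing, the new weights lie in $\cC^\circ$ and have the activation of the seed. By the first case the rule is then never triggered again. So fewer than $K$ steps miss the factor $1-\gamma^2$.

Together with Theorem \ref{th:seed} this proves the main result.

\begin{theorem}\label{th:main}
Consider $M$ distinct inputs in $\R^N$ and a seed of size $K$ for them. Add its neurons to an arbitrary MinMax network with arbitrary weights. Let all weights learn with the constrained gradient law (\ref{eq:step}) under the step size bound in (\ref{eq:ass}), with any choice of activation at ties of the old neurons. Then the following holds for all outputs, with the constants (\ref{eq:mugamma}).
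\begin{itemize}
\item[(i)] If the new weights start at zero and keep the activation of the seed at ties, then
\[
\sqrt{2V^{i+1}}\le\sqrt{1-\gamma^2}\,\sqrt{2V^i}+\Big(\sum_{m=1}^M\alpha_m^2\,(y_m^{i+1}-y_m^i)^2\Big)^{1/2}.
\]
For static outputs $V^i\le(1-\gamma^2)^iV^0$.
\item[(ii)] If the outputs are static and the new weights start at $\Lambda\bW^\circ$ with $\Lambda>2\sqrt{2V^0}/\mu$, then the new neurons never meet a tie, and $V^i\le(1-\mu)^iV^0$.
\item[(iii)] If the outputs are static, $\Gamma=\bI$ and (\ref{eq:trace}) holds, then the duplication rule stops after fewer than $K$ duplications, and $V^i\le(1-\gamma^2)^{i-K}V^0$ for $i\ge K$.
\end{itemize}
For static outputs the weights converge exponentially, in each case, to a global minimizer with $V=0$.

For all inputs one can take $K\le2\chi\,(1+\ln(N+1))$, while almost all outputs need a network of size at least $\chi$. For sampled or jittered inputs with $N\ge2$ and any $\varepsilon>0$ one can take
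\[
K\le(1+\varepsilon)\,\frac{M}{N+1}
\]
with probability tending to $1$ as $M/N\to\infty$, while almost all outputs need a size of at least $M/(N+1)$.
\end{theorem}

Note that the old neurons need not be counted in the final size. Once the seed is fully created, completeness gives a $\bd\in\cC^\circ$ for which $\bB^\circ\bd$ equals their weighted outputs. Adding $\bd$ to the new weights and pruning all old neurons leaves $V$ unchanged.

Also note that a suitable metric makes the rate independent of the data. Let $\Pi$ be the orthogonal projector onto the kernel of $\bB^\circ$, and take the Gauss--Newton gain $\Gamma^\circ=\frac12(\bB^{\circ T}\bB^\circ+\Pi)^{-1}$. Then $\bB^\circ\Gamma^\circ\bB^{\circ T}=\frac12\bI$, and (\ref{eq:ass}) holds if the gain of the old neurons is small. In case (ii) the cost is then at least halved in every step.

The path length argument for (ii), including the scaling of a network with zero output, is familiar from wide networks \cite{Du,COB}. Cases (i) and (iii) need no large initial weights and rely on the constraints instead. In high dimension, scalar gains already give a fast rate at nearly the minimal size:

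\begin{example}
Let the inputs be independent standard Gaussian vectors, $\alpha_m=1$, $0<\varepsilon<1$ and $d=N-2\ge1$. Put $c=\lceil\sqrt{M/((1-\varepsilon)d)}\,\rceil$. Use a single network (\ref{eq:grid}) which divides $x_1$ and $x_2$ into $c$ intervals of equal probability. Its size is $c^2+2c$, and its grid does not depend on the sample.

A box contains on average at most $(1-\varepsilon)d$ inputs. By Bernstein's inequality it contains $r\le(1-\varepsilon/2)d$ inputs, except with probability at most $e^{-\varepsilon^2d/8}$. Given all coordinates $x_1,x_2$, the last $d$ coordinates of these inputs form a standard Gaussian $r\times d$ matrix. The singular values of such a matrix lie between $\sqrt d-\sqrt r-t$ and $\sqrt d+\sqrt r+t$, except with probability at most $2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. For $t=\varepsilon\sqrt d/8$ they thus lie between $\varepsilon\sqrt d/8$ and $2\sqrt d$. Moreover all inputs satisfy $x_1^2+x_2^2\le4\ln M$, except with probability at most $1/M$.

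Hence, with probability at least $1-3c^2e^{-\varepsilon^2d/128}-1/M$, the Gram matrix of the augmented inputs in every non-empty box has its eigenvalues between $\varepsilon^2d/64$ and $L=d\,(5+4\ln M)$. In particular the network is a seed. A row or column of the grid consists of $c$ boxes, so its Gram matrix has norm at most $cL$.

Give the $\max$ neuron the gain $1/(4L)$ and the two $\min$ neurons the gain $1/(4cL)$. Each then contributes at most $\bI/4$ to $\bB\Gamma\bB^T$, and we choose the gain of the old neurons so that together they do too. Theorem \ref{th:main}(ii) gives, for all outputs and all initial networks,
\[
V^i\le\left(1-\frac{\varepsilon^2}{256\,(5+4\ln M)}\right)^iV^0 .
\]
If $M/N\to\infty$ and $\ln M=o(N)$, the probability tends to $1$, and $(1+o(1))M/(1-\varepsilon)$ weights are created.
\end{example}

\section{Summary}

Theorem \ref{th:cone} characterizes the cones on which constrained gradient learning removes every error, and Theorem \ref{th:seed} realizes such cones with few neurons. For static inputs, Theorem \ref{th:main} then strengthens the learning theorem of \cite{LGS} in three respects:
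\begin{itemize}
\item The limit is a global minimum with zero error, for every initial network and all outputs.
\item Neuron creation is finite. It can be done with zero initialization and duplication alone.
\item For sampled or jittered inputs in any dimension $N\ge2$, asymptotically one weight per measurement is created, which is optimal. For all distinct inputs the size is optimal up to a factor $2+2\ln(N+1)$.
\end{itemize}

The results concern the cost (\ref{eq:V}), and make no claim about errors away from the measurements or about time-varying inputs. The lower bound holds for almost all outputs, such as outputs with continuous noise. Special outputs, like those of Example \ref{ex:stuck}, can have much smaller representations. For $\Gamma=\bI$ the rates depend on the geometry of the inputs and can be slow, and the value of $q_0$ given by the proof is very large.

We do not decide whether the logarithmic factor for arbitrary inputs is necessary, nor whether general position alone allows the size $(1+o(1))M/(N+1)$ for fixed $N\ge2$.

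\end{document}
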